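\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{result}{Theorem}
\newtheorem{lemma}{Lemma}[subsection]
\newcommand{\N}{\mathbb N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}

\title{Compiling Inclusion and Intersection Tests into Membership Queries for Language Generation in the Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for language generation in the limit are often \emph{semantic}: they ask whether one language contains another, or whether several languages have an infinite intersection. Membership queries cannot decide these questions. We prove that the questions can nevertheless be removed. For exact enumerations, one compiler turns any such algorithm that always halts and works on all countable families into a membership-query algorithm. It preserves \emph{every} guarantee that is a property of the target, the examples, and the outputs, including validity and all notions of density. It does not preserve bounds that are uniform over presentations, or outputs that are indices into the family.

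We then determine how far compilation extends. Among models of noise and omission with unrestricted order, all guarantees compile exactly when the noise is finite and the revealed part of the target has computably bounded gaps. We classify the finiteness tests that can be removed. We also characterize the decidable families for which compilation survives arbitrary omissions and vanishing noise; the context-free languages are not among them. Finally, every countable family becomes regular after renaming strings, and we determine when the renaming can be computable.
\end{abstract}

\section{Introduction}

When does a proof that a generator exists give an algorithm? Must each construction be made effective separately, or can the work be done once?

These questions arise throughout \emph{language generation in the limit} \citep{km}. An adversary enumerates an unknown language from a countable family, and a generator must eventually output only unseen members of that language. Kleinberg and Mullainathan gave two solutions. The first compares whole languages by inclusion. The second uses finitely many membership queries per round and needs its own analysis.

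The formal library GenLimitLib \citep{genlimitlib} makes this distinction an organizing principle. It has a \emph{semantic} layer, where noncomputable operations are allowed, and a \emph{finite-query} layer. It contains both versions of the original theorem, and it names finite-query realizations among the components missing from its partially covered claims. Its authors observe that the semantic layer often carries much of the mathematics. We ask when that layer already implies the other.

The obvious approach is to approximate each test on a long prefix of the universe. But a generator consults more and more languages, so it may receive wrong answers infinitely often, and its analysis no longer applies. Some guarantees really are lost: neither non-uniform generation \citep{cp} nor proper generation \citep{replay} is possible for all families with membership queries alone.

Our approach is to change the family. We build a \emph{virtual family} during the run, arrange that all its tests are easy to answer, and ensure that it contains the target. The original algorithm receives only true answers about this family. Its guarantee therefore holds, whatever the guarantee is and however it was proved.

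Our contributions are as follows.
\begin{itemize}
\item \textbf{A compiler that preserves arbitrary guarantees.}
Under exact enumeration, inclusion tests, emptiness tests for Boolean combinations, and finiteness tests for intersections can be removed from any always-halting algorithm that works on all families (Theorem~\ref{thm:compiler}). Every property of the target, the examples, and the outputs is preserved. Randomized algorithms are covered when the stream is fixed in advance.

\item \textbf{The exact limits of compilation.}
For deterministic algorithms, we characterize the order-free contamination models in which all guarantees compile (Theorem~\ref{thm:models}) and the Boolean finiteness tests that can be removed (Theorem~\ref{thm:tests}). In particular, the known theorems on arbitrary omissions and on vanishing noise have no membership-query realization that works for all families.

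\item \textbf{What remains possible for a fixed family.}
A single gap condition decides whether a decidable family admits computable generation under arbitrary omissions, or under vanishing noise (Theorem~\ref{thm:family}). A stronger gap condition holds exactly when the family is regular up to a computable renaming (Theorem~\ref{thm:regular}).
\end{itemize}

\section{Related Work}

\paragraph{Access to the family.}
Membership-query generators are known for exact enumeration \citep{km}, finite contamination \citep{contamination}, and replay \citep{replay}. Each comes with its own correctness proof. The impossibility results of \citet{cp} and \citet{replay} show that some restriction on a general transfer theorem is necessary. \citet{arenas} show that the sample complexity of generating from finite families of context-free languages has no computable bound. \citet{witness} give a black-box transformation of a different kind, which makes a generator independent of the input order while preserving eventual validity.

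\paragraph{Breadth and contamination.}
\citet{kw1,kw2} and \citet{cai} study the density of the outputs in the target. Generation from an arbitrary infinite subset of the target is possible semantically \citep{bai,kw2}, as is generation when the fraction of noisy examples tends to zero \citep{contamination}. Theorems~\ref{thm:models} and~\ref{thm:family} determine the algorithmic content of these two results.

\paragraph{Techniques we build on.}
Starting repeated copies of a set and abandoning the failed ones is an idea of \citet{friedberg}. Our suppliers adapt the priority rule of \citet{km} and the treatment of noise in \citet{contamination}. The two-language lower bounds are in the spirit of \citet{cp}. The noneffective half of Theorem~\ref{thm:regular} is closely related to the known isomorphism type of the Boolean algebra of regular languages \citep{marini,selivanov}.

\section{Building the Compiler}

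\subsection{Procedures and Guarantees}

\paragraph{Languages and families.}
We identify strings with $\N=\{0,1,\ldots\}$ in length-lexicographic order. A \emph{language} is an infinite subset of $\N$. We write $K(y)\in\{0,1\}$ for membership and $K[r]$ for the element of rank $r$, counting from zero. A \emph{family} is a sequence $\cL=(L_i)_{i\in\N}$ of languages, possibly with repetitions. It is \emph{decidable} if $L_i(y)$ is computable from $(i,y)$.

\paragraph{Access models.}
A \emph{procedure} is an oracle Turing machine that, in round $t$, reads $x_t\in\N$ and writes $o_t\in\N$. An output may code any finite object. The procedure must finish every round on every family and every stream $x$. A \emph{finite-query procedure} asks only for values $L_i(y)$. A \emph{test procedure} may also ask the following, for finite index sets $I$ and $J$:
\begin{description}
\item[(E)] Is $\bigcap_{i\in I}L_i\setminus\bigcup_{j\in J}L_j$ empty?
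\item[(F)] Is $\bigcap_{i\in I}L_i$ infinite? If it is not, list its elements.
\end{description}
Tests of type (E) decide inclusion, equality, and emptiness of any Boolean combination. Procedures are deterministic unless stated otherwise. A \emph{randomized} procedure may draw uniformly from finite sets, and must finish each round for every sequence of draws.

\paragraph{Guarantees.}
A \emph{presentation model} $M$ is any set of pairs $(K,x)$. In \emph{exact enumeration}, the range of $x$ is $K$. A \emph{guarantee} $\Phi$ is any set of triples $(K,x,o)$. A procedure \emph{achieves $\Phi$ under $M$ on $\cL$} if its outputs satisfy $(K,x,o)\in\Phi$ whenever $K\in\cL$ and $(K,x)\in M$.

Generation in the limit is the guarantee that $o_t\in K\setminus\{x_0,\ldots,x_t\}$ for all large $t$. Other examples are bounds on the lower, upper, or Banach density of the outputs in $K$, deadlines for outputting particular elements, and any conjunction of these. We place no definability condition on $\Phi$.

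\paragraph{Suppliers.}
The compiler needs one source of eventually valid strings. A \emph{supplier} $S$ is an always-halting membership-query algorithm that maps a history $x_{0:t}$ and a number $m$ to a point $S(x_{0:t},m)\ge m$. It \emph{succeeds on $(\cL,K,x)$} if there is a $T$ such that $S(x_{0:t},m)\in K$ whenever $t,m\ge T$.

\subsection{The Compiler}

\begin{result}[Removing whole-language tests]\label{thm:compiler}
From a test procedure $A$, possibly randomized, and a supplier $S$, one can effectively construct a finite-query procedure $A^S$ with the following property. For every family $\cL$ and stream $x$, there is a family $\cV$ such that:
\begin{enumerate}
\item the outputs of $A^S$ on $(\cL,x)$ equal those of $A$ on $(\cV,x)$, in distribution if $A$ is randomized;
\item $\cV$ contains every $K\in\cL$ such that $S$ succeeds on $(\cL,K,x)$.
\end{enumerate}
One fixed supplier succeeds whenever $x$ exactly enumerates $K\in\cL$. Hence every guarantee that a test procedure achieves on all families under exact enumeration is also achieved by a finite-query procedure.
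\end{result}

The construction has three ingredients. Every point returned by the supplier is put into all virtual languages created so far, so the answer to (F) is always ``infinite.'' Every other new point copies the virtual memberships of an earlier point, so (E) can be answered by inspecting a finite prefix. Finally, each real language is given infinitely many attempted copies. Most attempts may fail, but a sufficiently late copy of the target is exact.

Thus, under exact enumeration, the optimal universal value of any measure of breadth is the same for test procedures and finite-query procedures. The same holds for expected and almost-sure values when the stream is fixed in advance. To apply the theorem to a construction, one checks only that it always halts and which tests it uses. Its analysis is never opened.

The two known obstructions are consistent with the theorem. The position of $K$ in $\cV$ depends on $x$, so a convergence bound in terms of that position is not uniform over presentations. An index output by $A$ refers to $\cV$, so properness with respect to $\cL$ is lost.

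\section{The Reach of Compilation}

The characterizations below use one notion. A function $g\colon\N\to\N$ with $g(n)\ge n$ is a \emph{gap bound} for a collection of infinite sets if each set in the collection meets $[n,g(n)]$ for all but finitely many $n$.

\subsection{Characterizing the admissible contamination}

For a target $K$ and a stream $x$, the \emph{noise times} are the $t$ with $x_t\notin K$. The \emph{revealed ranks} are the $r$ such that $K[r]$ occurs in $x$. Let $\cN$ be a nonempty collection of subsets of $\N$ that is closed under subsets, and let $\cR$ be a nonempty collection of infinite subsets of $\N$. The model $M(\cN,\cR)$ allows a stream when its set of noise times is in $\cN$ and its set of revealed ranks is in $\cR$. The order of the examples is otherwise unrestricted.

\begin{result}[When every guarantee compiles]\label{thm:models}
For $M=M(\cN,\cR)$, the following are equivalent.
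\begin{enumerate}
\item[(a)] Every guarantee that a test procedure achieves under $M$ on all families is also achieved under $M$ on all families by a finite-query procedure.
\item[(b)] Some finite-query procedure generates in the limit under $M$ on all families with at most two distinct languages.
\item[(c)] Every set in $\cN$ is finite, and $\cR$ has a computable gap bound.
\end{enumerate}
\end{result}

So the simplest task on two languages decides the fate of all tasks on all families. Finite noise is admissible together with revealed ranks of positive lower density, using $g(n)=n^2$. A promise of upper density one is not enough, since those sets have no gap bound. Any infinite amount of noise is inadmissible, however sparse it is.

\subsection{Classifying the removable tests}

A Boolean function $B\colon\{0,1\}^k\to\{0,1\}$ defines the \emph{$B$-test}: given $i_1,\ldots,i_k$, is the set
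\[
\{y: B(L_{i_1}(y),\ldots,L_{i_k}(y))=1\}
\]
finite? Call the test \emph{removable} if every guarantee achieved on all families under exact enumeration, using membership queries and $B$-tests, is also achieved by a finite-query procedure.

\begin{result}[Which finiteness tests can be removed]\label{thm:tests}
The $B$-test is removable if and only if $B$ is identically zero or $B(1,\ldots,1)=1$.
\end{result}

In particular, one may freely ask whether $L_i\setminus L_j$ is empty, but not whether it is finite.

\subsection{Fixing the family}

Theorem~\ref{thm:models} concerns one algorithm for all families. A particular family may tolerate more. Let $M_0$ be the model of injective streams whose noise times have density zero, with arbitrary omissions. A \emph{computable generator} is an ordinary Turing machine that finishes every round on every stream.

\begin{result}[Families that tolerate infinite contamination]\label{thm:family}
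For a decidable family $\cL$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every guarantee that a test procedure achieves under $M_0$ on all families is achieved under $M_0$ on $\cL$ by a computable generator.
\item[(b)] A computable generator generates each $K\in\cL$ in the limit from every injective stream inside $K$.
\item[(c)] A computable generator generates each $K\in\cL$ in the limit from every injective stream that contains all of $K$ and whose noise times have density zero.
\item[(d)] The infinite sets of the form $\bigcap_{i\in I}L_i$, with $I$ finite and nonempty, have a computable gap bound.
\end{enumerate}
All four conditions fail for the infinite context-free languages over $\{0,1\}$.
\end{result}

\subsection{Reducing the semantic layer to regular languages}

Our last result addresses semantic generators that are not test procedures.

\begin{result}[Regular normal form]\label{thm:regular}
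For every family $\cL$, there is a bijection $\pi\colon\N\to\{0,1\}^*$ such that every $\pi(L_i)$ is regular. If $\cL$ is decidable, then $\pi$ can be chosen computable if and only if the infinite sets among the Boolean combinations of members of $\cL$ have a computable gap bound.
\end{result}

This has two consequences. First, suppose that a model and a guarantee are preserved when a permutation of the strings is applied to $K$, $x$, and $o$. If any function achieves the guarantee on the infinite regular languages, then conjugating it by $\pi$ achieves the guarantee on $\cL$. For such guarantees, the regular languages are the hardest countable family.

Second, suppose that $\pi$ is computable. The preimages of the infinite regular languages form a family that contains $\cL$. In this family, membership, emptiness, and finiteness are decidable for all Boolean combinations. It does not depend on the stream, so even non-uniform guarantees obtained with these tests become computable on $\cL$.

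\section{Discussion and Conclusion}

For test procedures under exact enumeration, a semantic theorem implies its finite-query version. One validity algorithm, the supplier, does the effective work for all of them. Three directions remain open.

\paragraph{Using the compiler in a formal library.}
A single formal proof of Theorem~\ref{thm:compiler} would give a finite-query counterpart to every development of the required form. We have not audited the published constructions to list those that are test procedures.

\paragraph{Replay.}
Under replay, the procedure's own outputs can conceal the examples on which a supplier relies. We do not know whether all guarantees that include eventual validity compile in that model.

\paragraph{Running time.}
Our results concern computability. The supplier searches for members of languages that may be very sparse, and we give no efficiency bound.

\subsection*{Verification statement}
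Appendix~\ref{app} contains complete written proofs. They have not been formalized in Lean.

\appendix
\section*{Appendix Roadmap}
The proofs appear in the order of the theorems.
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Proof & Standard facts used\\
\midrule
Theorem~\ref{thm:compiler}: the compiler & Appendix~\ref{app:compiler} & K\H{o}nig's lemma\\
Theorem~\ref{thm:models}: contamination & Appendix~\ref{app:models} & None\\
Theorem~\ref{thm:tests}: finiteness tests & Appendix~\ref{app:tests} & Baire category theorem\\
Theorem~\ref{thm:family}: fixed families & Appendix~\ref{app:family} & Computation histories\\
Theorem~\ref{thm:regular}: normal form & Appendix~\ref{app:regular} & Pumping lemma\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app}
Ties are always broken in favor of the least number.

\subsection{The compiler}\label{app:compiler}

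We first construct the virtual family, then show that it contains the target, and then simulate $A$ on it. The supplier is constructed last.

\subsubsection{The virtual family}

Fix a computable map $\iota\colon\N\to\N$ that takes every value infinitely often. The virtual language $V_e$ will attempt to copy $L_{\iota(e)}$. Before stage $s$, the sets $V_0,\ldots,V_{s-1}$ have been defined on $[0,m_s)$, where $m_0=0$. Stage $s$ is given a history $h$ and proceeds as follows.
\begin{enumerate}
\item Compute $u_s=S(h,m_s)\ge m_s$.
\item If $s>0$, do the following for each $y\in[m_s,u_s)$. Choose $y'<m_s$ so that the vectors $(L_i(y'))_{i<s}$ and $(L_i(y))_{i<s}$ have the longest possible common prefix. Set $V_e(y)=V_e(y')$ for every $e<s$.
\item Set $V_s(y)=L_{\iota(s)}(y)$ for every $y<u_s$.
\item Put $u_s$ into each of $V_0,\ldots,V_s$, and set $m_{s+1}=u_s+1$.
\end{enumerate}
Each stage uses finitely many membership queries, and $m_s\ge s$. Hence any infinite sequence of stages, with any histories, defines sets $V_e\subseteq\N$ for all $e$.

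\begin{lemma}[The tests are easy]\label{lem:easy}
Every intersection of finitely many $V_e$ is infinite. For every $e$ and $y$, the vector $(V_0(y),\ldots,V_e(y))$ also occurs at some point below $m_{e+1}$.
\end{lemma}
\begin{proof}
The distinct points $u_s$ with $s\ge e$ belong to $V_0,\ldots,V_e$. This proves the first assertion.

For the second, fix $e$ and induct on $y$. There is nothing to prove if $y<m_{e+1}$. Otherwise $y$ is handled at a stage $s>e$. If $y=u_s$, its vector consists of ones, as does the vector of $u_e<m_{e+1}$. If $y\ne u_s$, its vector equals that of some $y'<y$, and the inductive hypothesis applies.
\end{proof}

Thus $\cV=(V_e)$ is a family of infinite languages. Call a query \emph{settled} after stage $s$ if its indices are at most $s$ and, for a membership query, its point is below $m_{s+1}$. A settled membership query is answered by lookup. A settled test (E) is answered by inspecting $[0,m_{s+1})$, and (F) is answered ``infinite.'' By Lemma~\ref{lem:easy}, these answers are true for $\cV$ however the construction continues.

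\begin{lemma}[The target has an exact copy]\label{lem:copy}
If $K=L_z$ and $u_s\in K$ for all but finitely many $s$, then $V_e=K$ for some $e$.
\end{lemma}
\begin{proof}
Only finitely many vectors $(L_0(y),\ldots,L_z(y))$ occur. Choose $e>z$ with $\iota(e)=z$, so large that each of these vectors occurs below $m_e$ and that $u_s\in K$ for all $s\ge e$. By steps 3 and 4, $V_e$ agrees with $K$ below $m_{e+1}$.

Suppose that $s>e$ and that $V_e$ agrees with $K$ below $m_s$. Let $y\in[m_s,u_s)$. Some point below $m_e$ agrees with $y$ on $L_0,\ldots,L_z$. Since $z<s$, the point $y'$ chosen in step 2 also agrees with $y$ on these languages. Therefore
\[
V_e(y)=V_e(y')=K(y')=K(y).
\]
The point $u_s$ belongs to both $V_e$ and $K$. So the agreement extends to $[0,m_{s+1})$, and induction gives $V_e=K$.
\end{proof}

\subsubsection{The simulation}

In round $t$, the procedure $A^S$ first runs one stage with history $x_{0:t}$. It then explores, breadth first, the tree of all computations of $A$ on $x_{0:t}$. This tree has one branch for each sequence of draws, and a single branch if $A$ is deterministic. Whenever an unsettled query appears, $A^S$ runs further stages with history $x_{0:t}$ until the query is settled. When the tree is fully explored, $A^S$ continues its actual branch through round $t$, making fresh draws as needed, and writes that branch's output.

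\paragraph{Every round ends.}
Suppose that the earlier rounds have ended. Let $\cV'$ be the family obtained by running \emph{all} remaining stages with history $x_{0:t}$. Every answer given through round $t$ is true for $\cV'$. The tree being explored is therefore the computation tree of $A$ on $(\cV',x_{0:t})$. It is finitely branching, and it has no infinite branch because $A$ always finishes its rounds. By K\H{o}nig's lemma it is finite, so the exploration ends.

\paragraph{The simulation is exact.}
Each round runs at least one stage and only finitely many. The whole run therefore defines a family $\cV$. It depends on $(\cL,x)$ but not on the actual draws. All answers are true for $\cV$, which proves part 1 of Theorem~\ref{thm:compiler}.

As $s\to\infty$, both $m_s$ and the round in which stage $s$ occurs tend to infinity. If $S$ succeeds on $(\cL,K,x)$, then $u_s\in K$ for all large $s$. Lemma~\ref{lem:copy} proves part 2. For such $K$, any guarantee that $A$ achieves on $\cV$ applies to the triple $(K,x,o)$ produced by $A^S$.

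\subsubsection{A supplier}

\begin{lemma}[Finite noise and bounded gaps]\label{lem:supplier}
Let $g$ be computable with $g(n)\ge n$. There is a supplier that succeeds on $(\cL,K,x)$ whenever $K\in\cL$, there are finitely many noise times, and the revealed ranks meet $[n,g(n)]$ for all large $n$.
\end{lemma}
\begin{proof}
Computably list all pairs of natural numbers as $(i_j,k_j)$, $j\in\N$. Given $x_{0:t}$ and $m$, call $j\le t$ \emph{active} if $x_n\in L_{i_j}$ for all $n$ with $k_j\le n\le t$. Compute
\[
H=\max_{j\le t}L_{i_j}[g(m)]\ge m.
\]
This takes finitely many queries because the languages are infinite. Return the $u\in[m,H]$ whose vector $(L_{i_j}(u))_{j\text{ active}}$, in increasing order of $j$, is lexicographically largest.

Choose $j^*$ such that $L_{i_{j^*}}=K$ and every noise time is below $k_{j^*}$. Call $j$ \emph{permanent} if $x_n\in L_{i_j}$ for all $n\ge k_j$. Then $j^*$ is permanent. For all large $t$, the active indices $j\le j^*$ are exactly the permanent ones. Fix such a $t$, and put $k=\max_{j\le j^*}k_j$.

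Let $m$ be large enough that it exceeds $x_0,\ldots,x_{k-1}$ and some revealed rank $r$ lies in $[m,g(m)]$. These conditions do not depend on $t$. The point $K[r]$ lies in $[m,H]$ and occurs in the stream at a time at least $k$. It therefore belongs to $L_{i_j}$ for every permanent $j\le j^*$. The lexicographic maximizer must also belong to all these languages, and in particular to $K$.
\end{proof}

Taking $g(n)=n$ gives a supplier for exact enumeration. This completes the proof of Theorem~\ref{thm:compiler}.\qed

\subsection{Admissible contamination}\label{app:models}

We prove Theorem~\ref{thm:models}. Suppose first that (c) holds. Lemma~\ref{lem:supplier} and Theorem~\ref{thm:compiler} give (a). Outputting $S(x_{0:t},m)$ with $m=1+\max\{t,x_0,\ldots,x_t\}$ gives (b).

For the converses, we use one fixed guarantee $\Phi_0$: \emph{if $x$ is injective and its noise times have density zero, then $o_t\in K\setminus\{x_0,\ldots,x_t\}$ for all large $t$.}

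\subsubsection{A test procedure for vanishing noise}

The semantic achievability of $\Phi_0$ is due to \citet{contamination}. We include a proof to show which tests suffice. In round $t$, call $i\le t$ \emph{trusted} if at most $2^{-i-2}(t+1)$ of the examples $x_0,\ldots,x_t$ lie outside $L_i$.

\begin{lemma}\label{lem:trusted}
Let $K=L_z$, and let $x$ be injective with noise times of density zero. For all large $t$, the index $z$ is trusted, and the trusted languages with indices at most $z$ have an infinite intersection.
\end{lemma}
\begin{proof}
The first assertion follows from density zero. Since $\sum_i2^{-i-2}=1/2$, at least $(t+1)/2$ distinct examples lie in all trusted languages. For large $t$, this number exceeds the size of every finite intersection of a subcollection of $L_0,\ldots,L_z$.
\end{proof}

List the trusted indices in increasing order. Using (F), find the longest initial segment whose intersection is infinite, reading the empty intersection as $\N$. Output an unseen point of that intersection. This test procedure always halts, and it achieves $\Phi_0$ on all families by Lemma~\ref{lem:trusted}.

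Consequently, either (a) or (b) gives a finite-query procedure $G$ that achieves $\Phi_0$ under $M$ on all families with at most two distinct languages. We derive (c) from $G$.

\subsubsection{Two languages force bounded gaps and finite noise}

For $C\subseteq\N$, define
\[
P_C=\{3r:r\in C\}\cup\{3r+1:r\notin C\},\qquad
Q_C=\{3r:r\in C\}\cup\{3r+2:r\notin C\}.
\]
Let $\cL_C$ be the family that alternates between $P_C$ and $Q_C$. In both languages, the element of rank $r$ lies in $\{3r,3r+1,3r+2\}$. Their intersection is $3C=\{3r:r\in C\}$. Membership below $3n$ depends only on $C\cap[0,n)$.

\begin{lemma}
The collection $\cR$ has a computable gap bound.
\end{lemma}
\begin{proof}
For each nonempty $F\subseteq[0,n)$, run $G$ on $\cL_F$ with the elements of $3F$ as input, in increasing order. Compute $g(n)\ge n$ such that all queried points and all outputs in these finitely many runs are below $3g(n)$.

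Let $R\in\cR$, and let $x$ list $3R$ in increasing order. For both $P_R$ and $Q_R$, this stream has no noise and reveals exactly the ranks in $R$. So all sufficiently late outputs of $G$ on $(\cL_R,x)$ are unseen elements of $3R$.

Suppose that $R$ misses $[n,g(n)]$ and that $F=R\cap[0,n)$ is nonempty. The first $|F|$ rounds on $\cL_R$ coincide with the run on $\cL_F$. The last output of these rounds is below $3g(n)$, and every element of $3R$ below that bound has already been seen. This output is therefore not an unseen element of $3R$. Since $|F|\to\infty$ as $n\to\infty$, this can happen for only finitely many $n$.
\end{proof}

\begin{lemma}
Every set in $\cN$ is finite.
\end{lemma}
\begin{proof}
Otherwise $\cN$ contains an infinite set $D$ of density zero, because it is closed under subsets. Fix $R\in\cR$. We construct a set $C\subseteq R$ and a stream together. We maintain a number $n$ below which $C$ will not change. Initially $C=\varnothing$ and $n=0$.

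In round $t$, take the least $r\in R$ with $r\ge n$, and set $n=r+1$.
\begin{itemize}
\item If $t\notin D$, add $r$ to $C$ and present $3r$.
\item If $t\in D$, present the least unseen point of the form $3r'+1$ or $3r'+2$ with $r'\in R\setminus C$ and $r'<n$. One exists, since $r$ qualifies.
\end{itemize}
Run $G$ through round $t$ on the family for the current finite set $C$. Then increase $n$ so that all queried points and all outputs are below $3n$.

Later additions to $C$ are at least $n$, so these runs agree with the run on the final family $\cL_C$. In every round, each element of $3C$ below $3n$ has already been presented. Thus no output is an unseen element of $P_C\cap Q_C$. It follows that $G$ fails infinitely often for one of $P_C$ and $Q_C$.

The stream is injective. Since $D$ is infinite, every point $3r'+1$ and $3r'+2$ with $r'\in R\setminus C$ is eventually presented. For each of the two languages, the revealed ranks are therefore exactly $R$, and the noise times form a subset of $D$. This contradicts the choice of $G$.
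\end{proof}

The two lemmas give (c), completing the proof of Theorem~\ref{thm:models}.\qed

\subsection{Removable finiteness tests}\label{app:tests}

We prove Theorem~\ref{thm:tests}. If $B$ is identically zero, its test always answers ``finite.'' If $B(1,\ldots,1)=1$, then in a virtual family the tested set contains a finite intersection of the $V_e$. By Lemma~\ref{lem:easy}, the answer is always ``infinite.'' In both cases the simulation of Appendix~\ref{app:compiler} applies unchanged.

Now suppose that $B(1,\ldots,1)=0$ and $B(p)=1$ for some $p$. Fix a computable list of all membership questions and all $B$-tests about an indexed sequence of sets. Read $o_t$ as a yes-or-no answer to question $t$. The answers to the membership questions define sets $D_0,D_1,\ldots$. Let $\Phi$ require that $K$ is one of the $D_e$ and that all $B$-tests about these sets are answered correctly. A procedure with $B$-tests achieves $\Phi$ by reporting on its own family.

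Suppose that a finite-query procedure $G$ achieves $\Phi$ on all families under exact enumeration. Give families and streams the product topology. Each output of $G$ depends on finitely many coordinates, so it is locally constant. We apply the Baire category theorem twice, in the following form: if countably many closed sets cover a nonempty $G_\delta$ subspace of a Polish space, one of them has nonempty relative interior.

\paragraph{Fixing a copy of $\N$.}
Let $Z$ be the space of pairs $(\cL,x)$ with $L_0=\N$. The pairs in which $x$ enumerates $\N$ form a dense $G_\delta$ subspace. The closed conditions $D_a=\N$, for $a\in\N$, cover this subspace. So for some $a$, the condition holds on the part of this subspace inside a nonempty basic open set $U$ of $Z$. By density and closedness, $D_a=\N$ throughout $U$.

The set $U$ specifies a prefix $h$ of the stream and finitely many membership bits. Choose $j>0$ such that $U$ does not constrain $L_j$. Fix all other languages consistently with $U$.

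\paragraph{Varying the target.}
Let $Y$ be the space of pairs $(L_j,x)$ in which $L_j$ is infinite and $x$ is an exact enumeration of $L_j$ that extends $h$. This is a nonempty $G_\delta$ space, and $D_a=\N$ throughout it.

For each $e$, consider the $B$-test with index $a$ in the coordinates where $p$ is $1$, and index $e$ in the others. If $D_e=L_j$, the tested set is exactly $\N\setminus L_j$. Indeed, points of $L_j$ have pattern $(1,\ldots,1)$, and all other points have pattern $p$.

Let $Y_{e,b}$ be the set on which $D_e=L_j$ and this test receives answer $b$. These sets are closed and cover $Y$, so one of them has nonempty interior. Every nonempty open subset of $Y$ contains a pair with $L_j$ cofinite and a pair with $L_j$ coinfinite. The same answer $b$ cannot be correct for both, a contradiction.\qed

\subsection{Fixed decidable families}\label{app:family}

We prove Theorem~\ref{thm:family}. Applying (a) to $\Phi_0$ gives both (b) and (c).

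\paragraph{From (d) to (a).}
Let $g$ be the gap bound. On input $(x_{0:t},m)$, return the $u\in[m,g(m)]$ whose membership vector in the trusted languages, in increasing order of index, is lexicographically largest.

Let $K=L_z$ and $(K,x)\in M_0$. By Lemma~\ref{lem:trusted}, for large $t$ the trusted indices at most $z$ include $z$ and have an infinite intersection. There are only finitely many such intersections, so all of them meet $[m,g(m)]$ once $m$ is large. Hence $u\in K$, and this supplier succeeds. Theorem~\ref{thm:compiler} gives a finite-query procedure, which is computable because $\cL$ is decidable.

\paragraph{From (b) or (c) to (d).}
Let $G$ be the generator. Let $g(n)$ be the maximum of $n$ and all outputs of $G$ on injective sequences of numbers below $n$. This function is computable. Let $W=\bigcap_{i\in I}L_i$ be infinite.

Under (b), let $x$ list $W$ in increasing order. Under (c), modify this list as follows. After its $k$th entry, for each perfect square $k$, consider the least unlisted point of $\bigcup_{i\in I}L_i\setminus W$. Insert it if it exists and is smaller than that entry. Every such point is eventually inserted, and the insertion times have density zero.

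In either case, $x$ is an allowed stream for every $L_i$ with $i\in I$. So all late outputs are unseen elements of $W$. For large $n$, take the prefix of $x$ that ends at the largest element of $W$ below $n$. It contains $W\cap[0,n)$, and all its entries are below $n$. The output on this prefix therefore lies in $W\cap[n,g(n)]$.

\paragraph{Context-free languages.}
The infinite context-free languages form a decidable family, since infinitude and membership are decidable for grammars. We use the following theorem of \citet{hartmanis}. For every deterministic Turing machine, the set of its accepting computation histories, suitably written, is the intersection of two context-free languages. There is one history for each accepted input, and its length is at least the number of steps. A block code makes the alphabet binary.

Suppose that (d) holds with $g$, which we may take to be nondecreasing. For each $k$, put $n_0=k$ and $n_{j+1}=g(n_j)+1$, and let $f(k)=n_{k+1}$. The function $f$ is computable and nondecreasing. For each infinite intersection and all large $k$, the disjoint intervals $[n_j,g(n_j)]$ with $j\le k$ show that it has at least $k+1$ elements below $f(k)$.

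Take a machine that accepts exactly the inputs $0^j$, and takes more than $f(j)$ steps on $0^j$. Its histories form an infinite intersection of two infinite context-free languages. The number coding a string is at least the length of the string. A history below $f(k)$ must therefore come from an input $0^j$ with $j<k$. There are at most $k$ such histories, a contradiction.\qed

\subsection{The regular normal form}\label{app:regular}

We prove Theorem~\ref{thm:regular}. Write $p(y)=L_0(y)L_1(y)\cdots$ for the profile of $y$. Let $T$ be the set of finite binary words that are prefixes of $p(y)$ for infinitely many $y$. It contains the empty word, it is closed under prefixes, and each of its words has a one-letter extension in $T$.

Let $g$ be a gap bound for the infinite Boolean combinations. One always exists: choose $g(m)$ so that every word of $T$ of length $m$ is a prefix of $p(y)$ for some $y\in[m,g(m)]$. For any gap bound $g$, any fixed $k$, and all large $m$,
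\begin{equation}\label{eq:window}
\{\text{length-$k$ prefix of }p(y): y\in[m,g(m)]\}=T\cap\{0,1\}^k .
\end{equation}
This holds because each word outside $T$ is a prefix of only finitely many profiles, while each word in $T$ defines an infinite Boolean combination.

\subsubsection{Constructing the renaming}

Define $\rho\colon\{0,1\}^*\to T$ recursively. It fixes the empty word. For a letter $b$, let $\rho(wb)=\rho(w)b$ if this word is in $T$, and let $\rho(wb)=\rho(w)(1-b)$ otherwise. Then $\rho$ preserves lengths and prefixes, and it fixes every word of $T$. Numbering letters from zero, put
\[
R_i=\{w:|w|>i\text{ and }\rho(w)_i=1\}.
\]
Membership in $R_i$ depends only on the first $i+1$ letters, so $R_i$ is regular.

We match numbers with words. Step $n$ makes two matches.
\begin{enumerate}
\item Match the least unmatched number $y$ with the first unmatched word that begins with the first $n$ letters of $p(y)$.
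\item Let $w$ be the first unmatched word, and let $m$ be the least number exceeding $n$ and all matched numbers. Match $w$ with the $y\in[m,g(m)]$ for which the agreement vector $(\mathbf 1[p(y)_j=w_j])_{j<|w|}$ is lexicographically largest.
\end{enumerate}
This defines a bijection $\pi$ that is computable from $\cL$ and $g$. The construction does not consult $T$.

Fix $i$. In all but finitely many matches of the first kind, $n>i$ and the first $i+1$ letters of $p(y)$ form a word of $T$. Then $\rho(w)$ begins with that word, where $w=\pi(y)$.

In all but finitely many matches of the second kind, $|w|>i$ and \eqref{eq:window} holds for $k=i+1$. Lexicographic maximization then chooses the first $i+1$ letters of $p(y)$ one at a time, following $w$ whenever $T$ permits. This is the recursion that defines $\rho(w)$.

In both cases $p(y)_i=\rho(w)_i$. Hence $\pi(L_i)$ differs from $R_i$ in finitely many words, and is regular. If $\cL$ is decidable and $g$ is computable, then $\pi$ is computable.

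\subsubsection{Recovering the gap bound}

Conversely, let $\pi$ be computable with every $\pi(L_i)$ regular. Given $n$, compute $\ell\ge n$ that exceeds the lengths of $\pi(0),\ldots,\pi(n-1)$. Let $g(n)$ be the maximum of $n$ and all $\pi^{-1}(w)$ with $|w|\le2\ell$.

If $W$ is an infinite Boolean combination, then $\pi(W)$ is an infinite regular language. By the pumping lemma, for all large $\ell$ it contains a word whose length lies in $[\ell,2\ell]$. The preimage of that word lies in $W\cap[n,g(n)]$. Thus $g$ is a computable gap bound.\qed

\end{document}
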